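\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\pp}{\mathfrak p}
\newcommand{\qq}{\mathfrak q}
\newcommand{\w}{\mathbf w}
\newcommand{\vv}{\mathbf v}
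\newcommand{\yy}{\mathbf y}
\newcommand{\xx}{\boldsymbol\xi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A stochastic shadowing theorem for analytic functions:\\
SGD and the gradient flow have the same traps\\ for step-size exponents above $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kurdyka-\L ojasiewicz (K\L) theory shows that stochastic gradient descent (SGD) has a limit, but not which critical points can be that limit. We answer this question for every real analytic objective, with non-degenerate noise and step-sizes of order $k^{-\gamma}$, $3/4<\gamma<1$. SGD converges to a given set with positive probability if and only if the basin of that set under the gradient flow has positive Lebesgue measure. Critical points may be non-isolated and arbitrarily degenerate. More generally, almost every bounded run is shadowed by an exact gradient trajectory, and the two dynamics have the same negligible asymptotic behaviours. The equivalence fails for every $\gamma\in(1/2,3/4]$. The main tool is a non-oscillation theorem for perturbed gradient trajectories, which we obtain from a K\L{} argument with moving parameters.
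\end{abstract}

\noindent\textbf{Keywords.} Stochastic gradient descent, Kurdyka-\L ojasiewicz property, degenerate saddle points, shadowing, subanalytic geometry.

\noindent\textbf{MSC.} 62L20, 90C26, 90C15, 37C50, 32B20.

\section{Introduction}

We consider the problem
\begin{equation}\label{pb}
\underset{w\in\R^N}{\text{minimize}}\quad F(w),
\end{equation}
where $F$ is real analytic and possibly non-convex, and the SGD scheme
\begin{equation}\label{sgd}
(\forall k\in\mathbb N)\quad \w_{k+1}=\w_k-\alpha_k\big(\nabla F(\w_k)+\xx_k\big),
\end{equation}
with centred noise $\xx_k$ and step-sizes $\alpha_k$ of order $k^{-\gamma}$. Its deterministic counterpart is the gradient flow $\dot x=-\nabla F(x)$, observed at the times $t_k=\sum_{j<k}\alpha_j$. We ask whether the two dynamics end at the same places.

\paragraph{Convergence of the iterates and K\L{} theory.}
Bounded trajectories of the flow converge \cite{Loj,Kur98}, and so do many deterministic descent methods \cite{ABS}. For SGD, convergence of bounded runs was proved by Tadi\'c \cite{Tad} for $\gamma>3/4$, and by Dereich and Kassing \cite{DK} for $\gamma>2/3$. Fest, Repetti and Chouzenoux \cite{FRC} sought a general way of carrying the deterministic theory over to stochastic schemes, with almost sure (a.s.) convergence to a solution of \eqref{pb} as the goal. For SGD they require the limit value $\mathrm F_\infty$ to lie below $\E[\mathrm F_\infty|\Fc_k]$ for all $k$. With $\Fc_0$ trivial, this can only happen if $\mathrm F_\infty$ is deterministic. Their framework thus leads to a question that convergence theorems leave open: which limits have positive probability?

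\paragraph{Traps of stochastic approximation.}
Under non-degenerate noise, critical points at which the Hessian has a negative eigenvalue are avoided \cite{Pem90,BD,Ben99,MHKC,RT}. These results do not apply to saddle points with a positive semidefinite Hessian. In dimension one, such points may or may not trap the process, depending on their order and on $\gamma$ \cite{Pem91,Kar}. We know of no earlier criterion covering all degenerate critical points in arbitrary dimension.

\paragraph{Shadowing and non-oscillation.}
For $\alpha_k$ proportional to $1/k$, the noise decays exponentially in the time $t_k$. Bena\"im \cite{Ben16} used this, together with a gap in the spectrum of the limiting Hessians, to shadow SGD by an exact trajectory. For $\gamma<1$ the decay is only polynomial. The relevant matrix is then $t_k\nabla^2F(\w_k)$, which is unbounded, and whose eigenvalues could a priori swing between $-\infty$ and $+\infty$ forever. For exact trajectories, the absence of such behaviour belongs to the non-oscillation conjecture, which strengthens Thom's gradient conjecture \cite{KMP}. Proofs of it appeared recently in \cite{NO1,NO2}. A statement on exact trajectories cannot be applied to SGD before a shadow has been found, so we need, and prove, a version for perturbed trajectories.

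\paragraph{Contributions.}
Let $3/4<\gamma<1$. Our main result, Theorem~\ref{main}, states that almost every bounded run of \eqref{sgd} is within $o(1/t_k)$ of a gradient trajectory, and that this trajectory behaves as if its initial point were drawn from Lebesgue measure. In particular, under the assumptions of Section~\ref{s2}, for every Borel set $A\subset\R^N$,
\begin{equation}\label{equiv}
\PP\Big(\lim_{k\to\infty}\w_k\in A\Big)>0
\iff
\Leb\Big\{x(0)\;\Big|\;\dot x=-\nabla F(x),\ \lim_{t\to\infty}x(t)\in A\Big\}>0 .
\end{equation}
Hence SGD converges a.s.\ to a solution of \eqref{pb} exactly when the flow does so from almost every point. The exponent $3/4$ is sharp for \eqref{equiv}. The proof rests on two deterministic results: non-oscillation under perturbations (Theorem~\ref{nonosc}) and shadowing at a polynomial rate (Theorem~\ref{shadow}).

\paragraph{Article outline.}
Section~\ref{s2} gives the assumptions and the facts from subanalytic geometry that we use. Section~\ref{s3} develops the K\L{} argument with moving parameters, and Section~\ref{s4} deduces non-oscillation from it. Section~\ref{s5} treats shadowing, Section~\ref{s6} treats SGD, and Section~\ref{s7} concludes.

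\paragraph{Notation.}
Random vectors are in bold. The constants $c,C>0$ may change from line to line, and $u\asymp v$ means $cu\le v\le Cu$. A \emph{trajectory} is a solution of $\dot x=-\nabla F(x)$. It is called bounded if it is defined and bounded on a half-line $[T,\infty)$.

\section{General assumptions and preliminary results}\label{s2}

\subsection{Assumptions}

The process $(\w_k)$ is adapted to a filtration $(\Fc_k)$ on a complete probability space.

\begin{assumption}\label{A1}\leavevmode
\begin{enumerate}
\item $F$ is real analytic, and the step-sizes are deterministic with $\alpha_k\asymp k^{-\gamma}$, $3/4<\gamma<1$.
\item $\E[\xx_k|\Fc_k]=0$, and for each $p$ there is a locally bounded function $C_p$ such that $\E[\|\xx_k\|^p|\Fc_k]\le C_p(\w_k)$.
\item $\E[\xx_k\xx_k^\top|\Fc_k]=\Sigma(\w_k)$, where $\Sigma$ is locally Lipschitz, and positive definite at the critical points of $F$.
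\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
For all large $k$, the law of $\w_k$ charges every non-empty open set.
\end{assumption}

\begin{remark}\leavevmode
\begin{enumerate}
\item Assumption~\ref{A1} allows discrete noise, such as mini-batch sampling.
\item Assumption~\ref{A2} is used only to show that a behaviour has positive probability. It holds if the noise has an independent non-degenerate Gaussian component.
\item We work on the event that $(\w_k)$ is bounded. It has probability one if $F$ is coercive with Lipschitz gradient and the noise obeys the ABC condition of \cite{FRC}.
\item A constant positive definite preconditioner can be absorbed by a linear change of variables.
\end{enumerate}
\end{remark}

Throughout we put
\begin{equation}\label{kappa}
\kappa=\frac{2\gamma-1}{2(1-\gamma)},\qquad\text{so that}\qquad
\alpha_k\asymp t_k^{-2\kappa-1},\quad \sum_{j\ge k}\alpha_j^2\asymp t_k^{-2\kappa}.
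\end{equation}
The condition $\gamma>3/4$ reads $\kappa>1$.

\subsection{Preliminary results}

\emph{Definable} means globally subanalytic. The restriction of $F$ to a ball is definable. We freely use cell decomposition, definable choice, and the uniform bound on the number of components in a definable family \cite{vdDM}. We also need three classical facts.
\begin{description}
\item[(F1)] A definable set of dimension $d$ is contained in finitely many graphs of definable Lipschitz maps on $\R^d$, each in suitable orthonormal coordinates. This follows from \cite{Kur92} and McShane's extension formula.
\item[(F2)] If $\psi\colon\R^d\to\R$ is definable, there is a closed definable set $Z$ with $\dim Z<d$, outside which $\psi$ is smooth and $\|\nabla\psi\|\le C|\psi|/\dist(\cdot,Z)$. This is the preparation theorem \cite{LR} applied in each variable; see also \cite{NV}. It extends to the graphs in (F1).
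\item[(F3)] If $\psi(b,\tau)$ is definable on $B_1\times(0,1)$ with $B_1$ open, there are a non-empty open $B_2\subset B_1$ and an integer $p\ge1$ such that, near $B_2\times\{0\}$, $\psi(b,\tau^p)$ is either zero or an integer power of $\tau$ times a non-vanishing analytic function \cite{Paw}.
\end{description}

Let $B$ be a definable submanifold of a Euclidean space. A \emph{type} $\pp$ on $B$ is an ultrafilter of definable subsets of $B$ that contains no set of dimension less than $\dim B$. A statement holds \emph{near $\pp$} if it holds on some member of $\pp$. Each definable function is smooth and of constant sign near $\pp$, and has a limit in $[-\infty,\infty]$ along $\pp$. A positive definable function $\ell$ is a \emph{scale} for $\pp$ if, for each definable $\psi\colon B\to\R$, there is $C$ such that
\begin{equation}\label{D}
\ell\,\|\nabla\psi\|\le C|\psi|\quad\text{near }\pp .
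\end{equation}

\begin{definition}
A locally absolutely continuous path $p(t)$, $t\ge T$, is \emph{tame} if, for every bounded definable $\psi$, the function $\psi\circ p$ is eventually absolutely continuous with integrable derivative.
\end{definition}

Indicator functions are allowed here, so a tame path eventually stays in, or stays out of, each definable set. It thus converges to a type on a definable manifold of least dimension that eventually contains it. Along a tame path, every definable function has a limit in $[-\infty,\infty]$.

In the next lemma, $\Y$ is a closed unit ball or a unit sphere. Part (i) is a version with several parameters of the estimate behind \cite{DD}. Part (ii) is a form of the strict Thom condition \cite{KP}.

\begin{lemma}\label{sweep}
Let $\pp$ be a type on $B$, and let $h(b,y)$ be definable and $C^1$ on an open subset of $B\times\Y$. The following hold for $b$ near $\pp$ and all $y$.
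\begin{enumerate}
\item If $h$ is bounded, there is a bounded definable vector-valued map $\psi$ on $B$ such that $|\partial_bh\,u|\le(1+\|\nabla_yh\|)\,\|D\psi(b)u\|$ for all $u\in T_bB$.
\item If $\ell$ is a scale, then $\ell\,\|\nabla_bh\|\le C(|h|+\|\nabla_yh\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a smooth section $y(b)$ we have
\begin{equation}\label{chain}
\partial_bh=D\big[h(b,y(b))\big]-(\nabla_yh)^\top Dy .
\end{equation}
Let $C_b\in[0,\infty]$ be the least constant such that $\|\nabla_bh\|\le C_b(|h|+\|\nabla_yh\|)$ for all $y$. Suppose that $C_b=\infty$ on an open set. Choose a definable $y(b,\tau)$ violating this inequality with the constant $1/\tau$. Apply (F3) to the coordinates of $y$ and to $h(b,y(b,\tau))$. Then \eqref{chain} gives the inequality with a constant independent of $\tau$, a contradiction. So $C_b<\infty$ near $\pp$.

For (ii), take a definable section along which the constant $C_b/2$ is needed, and use \eqref{chain} and \eqref{D}.

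For (i), the covectors $\partial_bh/(1+\|\nabla_yh\|)$ form a bounded set for each $b$ near $\pp$. Choose definable sections $y_j(b)$ whose covectors form a basis of the span of this set, with volume at least half the supremum of such volumes. By Cramer's rule, every covector of the set has coordinates at most $2$ in this basis. By \eqref{chain}, a multiple of $\big(h(b,y_j(b)),y_j(b)\big)_j$ can be taken as $\psi$.
\end{proof}

\section{A K\L{} argument with moving parameters}\label{s3}

The K\L{} argument bounds the length of a curve that descends a fixed function. Here a variable $y$ descends a function $G(b,\cdot)$ whose parameter $b$ moves too.

\subsection{Setting}

Fix a type $\pp$ on $B$, a scale $\ell$, a positive definable function $\varepsilon$ on $B$, and a definable $C^1$ function $G$ on $B\times\Y$. In this section, all statements hold near $\pp$, and $o(1)$ refers to limits along $\pp$. We put
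\[
s=\|\nabla_yG\|/\ell^2 .
\]
A \emph{gauge} is a function $\omega(u)=\|D\psi(b)u\|+C\varepsilon(b)$ of $u\in T_bB$, with $\psi$ bounded and definable. A finite sum of gauges is dominated by a gauge. Applying \eqref{D} to $\psi-\lim_\pp\psi$ gives $\|D\psi\|=o(1/\ell)$, so
\begin{equation}\label{lip}
|\omega(u)-\omega(u')|\le o(1)\,\|u-u'\|/\ell .
\end{equation}
We fix a gauge $\omega_0$ and take all later gauges larger than $\omega_0$.

\begin{definition}
An \emph{arc} is an absolutely continuous path $(b,y)$ in $B\times\Y$, on a compact interval, such that almost everywhere
\begin{equation}\label{arc}
\|\dot y+\ell^{-2}A\nabla_yG\|\le\omega_0(\dot b),\qquad
\|\dot b+\nabla_bG\|\le\ell\big(s+\omega_0(\dot b)\big),
\end{equation}
where $A(t)$ is symmetric with spectrum in $[1/2,2]$.
\end{definition}

Lemma~\ref{sweep} has two consequences along arcs. If $h=\Psi(b,G)$ is bounded, definable and $C^1$ on an open set, with $\Psi$ increasing in its second variable, then for some gauge $\omega$
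\begin{equation}\label{hdot}
\dot h\le\|\nabla_yh\|\big(-s/2+2\omega(\dot b)\big)+\omega(\dot b).
\end{equation}
If $g$ is a definable function on $B$, then Lemma~\ref{sweep}(ii) for $G-g$ gives
\begin{equation}\label{vel}
\|\dot b+\nabla g\|\le C\ell\big(s+|G-g|/\ell^2+\omega_0(\dot b)\big).
\end{equation}

\subsection{Desingularization along the fibres}

The construction of $\Psi_i$ below is Kurdyka's \cite{Kur98}, with parameters.

\begin{lemma}\label{levels}
There are definable functions $g_0<\dots<g_m$ on $B$, called \emph{levels}, a gauge $\omega$ and a constant $C$ such that $g_0\le G\le g_m$,
\begin{equation}\label{near}
\min_i|G-g_i|\le C\ell^2s ,
\end{equation}
and $\int s\le C+\int\omega(\dot b)$ along every arc.
\end{lemma}

\begin{proof}
For $v$ in the range of $G(b,\cdot)$, choose definably a point $y(b,v)$ minimizing $\|\nabla_yG\|$ on $\{G(b,\cdot)=v\}$. By cell decomposition, there are levels such that each interval $(g_i,g_{i+1})$ is either disjoint from the range or contained in it. On intervals of the second kind, we may require that $y(b,v)$ is $C^1$, that its coordinates are monotone in $v$, and that $\sum_j|\partial_vy_j|$ is monotone in $v$.

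Put $\Psi_i=\sum_j\pm y_j$, with signs such that $\partial_v\Psi_i=\sum_j|\partial_vy_j|$. Differentiating $G(b,y(b,v))=v$ shows that the bounded function $H_i=\Psi_i(b,G)$ satisfies the K\L{} inequality $\|\nabla_yH_i\|\ge1$. By monotonicity, $\partial_v\Psi_i\le C/\min(v-g_i,g_{i+1}-v)$. This proves \eqref{near}.

Let $\omega_1$ be a gauge for which all the $H_i$ satisfy \eqref{hdot}. Then
\begin{equation}\label{fast}
s\ge12\,\omega_1(\dot b)\quad\Longrightarrow\quad\dot H_i\le-s/4 .
\end{equation}
Suppose instead that $s<12\,\omega_1(\dot b)$, and let $g_i$ be the level nearest to $G$. Then \eqref{lip}, \eqref{vel} and \eqref{near} give $\omega_1(\dot b)\le2\omega_1(\nabla g_i)$. Hence $|G-g_i|\le\delta_i:=C_1\ell^2\omega_1(\nabla g_i)$ for some constant $C_1$.

It remains to treat the bands $|G-g_i|\le\delta_i$. Let $h=(G-g_i)/\delta_i$, and let $\omega_2\ge\omega_1$ satisfy \eqref{hdot} on $\{|h|<2\}$. Put $\mu=\omega_2(\nabla g_i)$ and $c_i=\delta_i/(\ell^2\mu)\le C_1$, so that $c_i\|\nabla_yh\|=s/\mu$. On the band, \eqref{lip} and \eqref{vel} give $\omega_2(\dot b)=\mu+o(1)(s+\mu)$. Therefore
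\begin{equation}\label{slow}
c_i\dot h\le\frac s\mu\Big(-\frac s4+3\mu\Big)+C_1\omega_2(\dot b)
\le-2s+25\mu+C_1\omega_2(\dot b)\le-s+C\omega_2(\dot b).
\end{equation}

Let $\mathcal V$ be the sum of two families of bounded functions:
\begin{itemize}
\item the $\Psi_i(b,G)$, with $G$ truncated to $[g_i+\delta_i,g_{i+1}-\delta_{i+1}]$, when this interval is non-empty and lies in the range;
\item the $c_i\,(G-g_i)/\delta_i$, with the quotient truncated to $[-1,1]$.
\end{itemize}
A term whose truncation is active is a bounded definable function of $b$, and so is $c_i$. Their derivatives are bounded by a gauge. At every time, \eqref{fast} or \eqref{slow} applies to at least one term. Thus $\dot{\mathcal V}\le-s/4+\omega(\dot b)$ for some gauge $\omega$, and we integrate.
\end{proof}

\begin{lemma}\label{barrier}
Let $g<g'$ be definable functions on $B$, and $h=(G-g)/(g'-g)$. Let $J\subset(0,1)$ be a compact interval containing none of the limits of $(g_i-g)/(g'-g)$. Then at least one of the following holds:
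\begin{enumerate}
\item $g'-g\le\ell^2\omega(\nabla g)$ for some gauge $\omega$;
\item along every arc, $\dot h<0$ at almost all times when $h\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Where $h\in J$, \eqref{near} gives $g'-g\le C\ell^2s$, that is, $\|\nabla_yh\|\ge1/C$. By \eqref{hdot}, $\dot h\le\|\nabla_yh\|(-s/2+C\omega_1(\dot b))$ for some gauge $\omega_1$. By \eqref{lip} and \eqref{vel}, $\omega_1(\dot b)\le2\omega_1(\nabla g)+o(s)$. If (i) fails for $\omega=K\omega_1$, then the opposite inequality holds near $\pp$, and $\omega_1(\nabla g)\le Cs/K$. For large $K$ this gives (ii).
\end{proof}

\subsection{Bounded variation of the parameters}

Apply Lemma~\ref{barrier} to each gap $(g_i,g_{i+1})$, with $h_i=(G-g_i)/(g_{i+1}-g_i)$ and $J=[1/4,3/4]$. We call the gap \emph{narrow} if (i) holds, and \emph{wide} otherwise.

\begin{lemma}\label{prop}
There are $\eta,C>0$ with the following property at almost every time of an arc. Let $\tilde\omega\ge\omega_0$ be an $(\eta/\ell)$-Lipschitz function on $T_bB$. Let $g,g'$ be levels such that $|G-g'|\le3\min_i|G-g_i|$, and such that each gap between $g$ and $g'$ satisfies $g_{i+1}-g_i\le\ell^2\tilde\omega(\nabla g_i)$. Then
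\[
\|\dot b+\nabla g\|\le C\ell\big(s+\tilde\omega(\dot b)\big).
\]
\end{lemma}

\begin{proof}
For $g'$ the estimate follows from \eqref{vel} and \eqref{near}. It implies $\tilde\omega(\nabla g')\le C(s+\tilde\omega(\dot b))$. Across each gap in question, \eqref{D} gives $\|\nabla g_{i+1}-\nabla g_i\|\le C\ell\tilde\omega(\nabla g_i)$. For small $\eta$, the numbers $\tilde\omega(\nabla g_i)$ and $\tilde\omega(\nabla g_{i+1})$ are then within a factor $2$. Hence $\|\nabla g-\nabla g'\|\le C\ell\tilde\omega(\nabla g')$.
\end{proof}

\begin{proposition}\label{bv}
For each gauge $\omega$, there are $B_0\in\pp$ and $C$ such that every arc with $b$ in $B_0$ satisfies
\[
\int\big(s+\|\dot y\|+\omega(\dot b)\big)\le C\Big(1+\int\varepsilon\Big).
\]
In particular, if \eqref{arc} holds on a half-line, $b$ converges to $\pp$ and $\int^\infty\varepsilon<\infty$, then $b$ is tame and $y$ has finite length.
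\end{proposition}

\begin{proof}
Enlarge $\omega$ so that it serves in Lemma~\ref{levels} and for all narrow gaps. For a wide gap, $h_i$ takes the value $1/2$ at most once. The arc thus splits into at most $m+1$ pieces, on each of which Lemma~\ref{prop} applies with $\tilde\omega=\omega$ and a fixed level $g$.

Let $\psi_j$ be a coordinate of the map defining $\omega$. On such a piece,
\[
\tfrac{d}{dt}\psi_j(b)=-\langle\nabla\psi_j,\nabla g\rangle+o(1)\big(s+\omega(\dot b)\big).
\]
The first term on the right has constant sign near $\pp$, and $\psi_j$ is bounded. Summing over $j$ and over the pieces gives
\[
\int\omega(\dot b)\le C+C\int\varepsilon+o(1)\int\big(s+\omega(\dot b)\big).
\]
Combine this with Lemma~\ref{levels}, absorb the last term, and use $\|\dot y\|\le2s+\omega_0(\dot b)$.
\end{proof}

\section{Non-oscillation of perturbed gradient trajectories}\label{s4}

In this section, $Y$ is a bounded, locally absolutely continuous path such that
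\begin{equation}\label{pert}
\dot Y=-\nabla F(Y)+O(t^{-1-\beta}),\qquad\beta>0 .
\end{equation}
We fix $\beta'\in(0,\beta)$ and look for a tame path within $O(t^{-\beta'})$ of $z(t)=(t,Y(t))$. We may take $\beta,\beta'$ rational. After cutting off $F$ far from $Y$, the function $f(\tau,w)=F(w)-\tau$ is definable and $C^1$, and $\dot z=-\nabla f(z)+e$ with $e=O(t^{-1-\beta})$. For $q\in\R^{1+N}$ with first coordinate $q_0>0$, put
\[
\ell_0(q)=q_0^{-\beta'},\qquad\varepsilon(q)=q_0^{-1-\beta+\beta'} .
\]

\subsection{Two systems of coordinates}

Let $S\subset\R^{1+N}$ be a graph as in (F1), of dimension $d\le N$. We say that $S$ \emph{carries} $z$ if, for large $t$:
\begin{itemize}
\item $z(t)$ has a unique nearest point $q(t)$ in $S$, and $q$ is tame;
\item $r=\|z-q\|$ is $o(t)$, and $r/\dist(q,Z)\to0$ for each definable $Z$ with $\dim Z<d$.
\end{itemize}
Assume this, and replace $S$ by its smooth part. Then $q$ converges to a type $\qq$ on $S$, and $q_0\sim t$. Let $E(q)$ be a definable matrix whose columns are an orthonormal basis of the normal space of $S$ at $q$.

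Let $\Uc$ be the set of positive definable functions $\ell$ on $S$ such that $r=O(\ell(q))$, and let $\Lc$ be the set of the other positive definable functions. Both sets are stable under positive multiples. Along $\qq$, each member of $\Lc$ is negligible with respect to each member of $\Uc$. All the functions $\dist(\cdot,Z)$ above belong to $\Uc$. We assume that $\ell_0\in\Lc$, since otherwise $q$ is the path we are looking for.

\paragraph{Polar coordinates.}
Let $B=S\times(0,\infty)$, $b=(q,r)$, and
\[
\chi(b,y)=q+rE(q)y,\qquad\|y\|=1 .
\]
By cell decomposition, the sets $\{q\in S_0,\ \ell_-(q)<r<\ell_+(q)\}$, with $S_0\in\qq$, $\ell_-\in\Lc$ and $\ell_+\in\Uc$, generate a type $\pp$ on $B$.

The function $r$ is a scale for $\pp$. Indeed, a definable set $Z\subset S\times\R$ with $\dim Z\le d$ is, off a smaller-dimensional subset of $S$, a finite union of graphs. Near $\pp$, each of the corresponding functions is below $r/8$ or above $8r$. By (F2), it changes by at most a factor $2$ on the ball of radius $r$ around $q$. So $\dist(b,Z)\ge r/2$, and (F2) gives \eqref{D}.

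\paragraph{Cap coordinates.}
Let $\ell\ge\ell_0$ be definable on $S$, with $\ell=o(\dist(\cdot,Z))$ along $\qq$ whenever $\dim Z<d$. By (F2), $a=\nabla\ell$ tends to $0$. Let $B$ be the graph of $\ell$, with the type given by $\qq$. Again by (F2), $\ell$ is a scale. For $b=(q,\ell(q))$ and $\|y\|\le1$, put
\[
\chi(b,y)=q+\ell\phi,\qquad\phi=Ey+\tau a,\qquad
\tau=\frac{1-\|y\|^2}{1+\sqrt{1+\|a\|^2(1-\|y\|^2)}} .
\]
The number $\tau$ is chosen so that $\|\phi\|^2=1-2\tau$. The fibre $\chi(b,\cdot)$ is a spherical cap whose boundary is the polar fibre over $(q,\ell(q))$.

After dilation by $1/\ell$, (F2) shows that $\chi$ is $o(1)$-close in $C^1$ to $(q,y)\mapsto q+\ell Ey$, and the two maps agree on $\|y\|=1$. Hence, at large times with $r\le\ell(q)$, the point $z$ has cap coordinates $(b,y)$, which depend smoothly on $z$. The base point is within $o(\ell)$ of $q(t)$, so it converges to $\qq$. Moreover $\|y\|=r/\ell+o(1)$.

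\begin{lemma}\label{charts}
In both systems, with $G=f\circ\chi$, the coordinates of $z$ satisfy \eqref{arc} for some gauge $\omega_0$, at large times when $b$ is near the type.
\end{lemma}

\begin{proof}
Write $\ell=r$ in the polar case. We claim that
\begin{equation}\label{struct}
\partial_b\chi=\iota(I-W)+\Gamma ,
\end{equation}
where $\iota$ is an isometry of $T_bB$ onto the normal space of the fibre, $W$ is symmetric, $\Gamma$ takes values tangent to the fibre, and $\|Wu\|+\|\Gamma u\|\le\ell\|D\psi\,u\|$ with $\psi$ bounded and definable.

In the polar case, take $\iota(u,u_r)=u+u_rEy$. The remainder $r(\partial_uE)y$ is orthogonal to $Ey$. Its component along $T_qS$ is given by the second fundamental form of $S$, which is symmetric.

In the cap case, identify $u\in T_qS$ with $(u,\langle a,u\rangle)\in T_bB$, and take $\iota u=u+\langle a,u\rangle\phi$. The identity $\|\phi\|^2=1-2\tau$ gives $\langle\phi,d\phi\rangle=-d\tau$. Together they show that $\iota u$ is orthogonal to the range of $\partial_y\phi$, and that $\|\iota u\|^2=\|u\|^2+\langle a,u\rangle^2$. The remainder is $\ell\partial_u\phi$, and
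\[
\langle\partial_u\phi,\iota u'\rangle=\langle(\partial_uE)y,u'\rangle+\tau\langle\partial_ua,u'\rangle
\]
is symmetric in $(u,u')$. In both cases $\psi$ can be taken to be a multiple of $E$ or of $(E,a)$. This proves the claim.

Note that $\|W\|+\|\Gamma\|=o(1)$, and that $\partial_y\chi/\ell$ is within $o(1)$ of an isometry. Project the equation $\partial_b\chi\,\dot b+\partial_y\chi\,\dot y=-\nabla f+e$ on the tangent and normal spaces of the fibre:
\[
\dot y=-(\partial_y\chi^\top\partial_y\chi)^{-1}\nabla_yG+O\big(\|D\psi\,\dot b\|+\|e\|/\ell\big),\qquad
(I-W)\dot b=\iota^\top(e-\nabla f).
\]
Since $W$ is symmetric,
\[
\nabla_bG=(I-W)\iota^\top\nabla f+\Gamma^\top\nabla f=-(I-W)^2\dot b+O(\|e\|)+o(\ell s).
\]
As $\|e\|/\ell\le C\varepsilon$, these relations give \eqref{arc}.
\end{proof}

\subsection{Motion transverse to a carrying manifold}

Proposition~\ref{bv} applies only while the path stays near a type. The next lemma excludes repeated returns to smaller scales.

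\begin{lemma}\label{noreturn}
If $r=o(\ell(q))$ for every $\ell\in\Uc$, then $(q,r)$ converges to $\pp$.
\end{lemma}

\begin{proof}
Take the levels $g_i$ of the polar system, and a gauge $\omega$ that serves for all its narrow gaps. Take $B_0\in\pp$ on which the results of Section~\ref{s3} hold and $\omega$ is $\eta/(2r)$-Lipschitz. For every sufficiently large member $\ell$ of $\Lc$, we have $(q,r)\in B_0$ at all large times with $r\ge\ell(q)$. By Proposition~\ref{bv},
\begin{equation}\label{C2}
\int\big(s+\omega(\dot b)\big)\le C_2
\end{equation}
on every interval of such times. It suffices to prove that eventually $r>\ell(q)$.

Suppose not. Let $K$ be a large number, $\ell_j=K^j\ell$, and consider the shells $\{\ell_j(q)\le r\le\ell_{j+1}(q)\}$ for $1\le j\le p$. Since $\limsup r/\ell(q)=\infty$, each shell is crossed infinitely often in both directions. Put $\rho=\log(r/\ell(q))$ and $\nu=\nabla\rho$, and let $\Pi$ be the orthogonal projection of $T_bB$ onto $\nu^\perp$. Both $\nu$ and $\Pi$ are definable, and $r\|\nu\|\to1$ on the shells.

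\emph{Step 1: extending the barriers inwards.} Fix a wide gap $i$ and $j\le p+1$. Apply Lemma~\ref{barrier} in the cap system of scale $\ell_j$, to the restrictions of $g_i,g_{i+1}$ to the graph of $\ell_j$, with a suitable non-degenerate interval $J\subset[1/4,3/4]$.

If alternative (ii) holds, we say that the gap is \emph{blocked} at $j$. In that case, glue the function $h$ of the cap system on $\{r\le\ell_j\}$ to the polar function $h_i$ on $\{r\ge\ell_j\}$. They agree on $\{r=\ell_j\}$. Along $z$, the glued function is absolutely continuous and decreases whenever it is in $J$. So $h_i$ stays on one side of the midpoint of $J$ at all large times with $r\ge\ell_j$.

If the gap is not blocked at $j$, then on the graph of $\ell_j$, for $q$ near $\qq$,
\begin{equation}\label{capnarrow}
g_{i+1}-g_i\le r^2\omega_*(\Pi\nabla g_i).
\end{equation}
Here $\omega_*$ is a gauge on $S$, applied to the $q$-component of a vector. One $\omega_*$ serves for all $i$ and $j$.

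\emph{Step 2: choosing a shell.} At a fixed $q$, $\omega_*$ is specified by a quadratic form and a constant. Hence the set of $r$ satisfying \eqref{capnarrow} has a number of components bounded independently of $q$, $\omega_*$, $K$ and $p$. The same holds for the sets on which $\langle\nu,\nabla g_i\rangle$ has a given sign. So for $p$ large, independently of $K$, there is an index $j$ such that, for $q$ near $\qq$:
\begin{itemize}
\item each wide gap is blocked at some $j'\le j$, or satisfies \eqref{capnarrow} on the whole $j$th shell;
\item each $\langle\nu,\nabla g_i\rangle$ has constant sign on that shell.
\end{itemize}

\emph{Step 3: this shell cannot be crossed both ways.} The blocked gaps divide the levels into groups. By Step 1, there is one group which, at all large times in the shell, contains a level $g'$ with $|G-g'|\le3\min_i|G-g_i|$. Fix a level $g$ of this group. Lemma~\ref{prop} applies with $\tilde\omega=\omega+\omega_*\circ\Pi$. Moreover $\omega_*(\Pi\dot b)\le\omega_*(\dot q)+o(1)|\dot\rho|$. Thus, at large times in the shell,
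\[
|\dot\rho+\langle\nu,\nabla g\rangle|\le C\big(s+\omega(\dot b)+\omega_*(\dot q)\big)+\tfrac12|\dot\rho| ,
\]
with $C$ independent of $K$.

As $\langle\nu,\nabla g\rangle$ has constant sign, either the positive part or the negative part of $\dot\rho$ is at most $2C(s+\omega(\dot b)+\omega_*(\dot q))$ throughout. Since $q$ is tame, $\omega_*(\dot q)$ is integrable. By \eqref{C2}, a late crossing in the corresponding direction gives $\log K\le2C(C_2+1)$. This is false for large $K$.
\end{proof}

\begin{definition}
A \emph{window} is a tame path $(p,\ell)$ in $\R^{1+N}\times(0,\infty)$ such that $(z-p)/\ell$ has finite length and tends to $0$.
\end{definition}

\begin{proposition}\label{window}
If $S$ carries $z$ and $\ell_0\in\Lc$, there is a window $(p,\ell)$ with $\ell\asymp r$.
\end{proposition}

\begin{proof}
Suppose that $r=o(\ell(q))$ for all $\ell\in\Uc$. By Lemmas~\ref{charts} and \ref{noreturn} and Proposition~\ref{bv}, $b=(q,r)$ is tame and the polar coordinate $y$ has finite length. With $y_\infty=\lim y$, the path $(\chi(b,y_\infty),r)$ is a window.

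Otherwise, there is $\ell\in\Uc$ with $r\le\ell(q)$ and $\limsup r/\ell(q)>0$. For $\dim Z<d$, the ratio $\ell/\dist(\cdot,Z)$ has a limit along $\qq$, which must be $0$. So the cap system of scale $\ell$ is available at all large times. By Proposition~\ref{bv}, $b$ is tame and $y$ has finite length. Then $(\chi(b,y_\infty),\ell(b))$ is a window, and $r/\ell\to\|y_\infty\|>0$.
\end{proof}

\subsection{Main result}

\begin{theorem}[Non-oscillation under perturbations]\label{nonosc}
Let $Y$ be bounded and satisfy \eqref{pert}. For each $\beta'<\beta$, there is a tame path $p$ in $\R^{1+N}$ such that $\|(t,Y(t))-p(t)\|=O(t^{-\beta'})$.
\end{theorem}

\begin{proof}
Differentiating $F(Y)$ shows that $\dot Y\in L^2$. So $Y/t$ has finite length, and $((t,0),t)$ is a window. Order the windows strictly by the relation $\ell'=o(\ell)$. By Hausdorff's maximal principle, there is a maximal chain $\mathcal W$ containing this window.

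For a window $(p,\ell)$ and a definable set $Z$, the ratio $\dist(z,Z)/\ell=\dist(p,Z)/\ell+o(1)$ has a limit in $[0,\infty]$. Call $Z$ \emph{close} if this limit is $0$ for every window of $\mathcal W$. The whole space is close. Since $\mathcal W$ is a chain, a finite union is close only if one of its members is. Let $S$ be a close set of least dimension $d$. By (F1), we may take it to be a Lipschitz graph.

Let $q$ be a point of $S$ nearest to $z$, and $r=\|z-q\|$. If $\dim Z<d$, then by minimality some window of $\mathcal W$ satisfies
\begin{equation}\label{far}
\dist(q,Z)\ge c\ell,\qquad r=o(\ell).
\end{equation}
By (F2), the curvature of $S$ is at most $C/\dist(\cdot,Z)$ for some such $Z$. Hence, for large $t$, the projection $\pi$ onto $S$ is single-valued and $C^1$ near $z(t)$, with $\|D\pi\|\le2$.

Let $\psi$ be bounded and definable. By (F2) and \eqref{far}, there is a window of $\mathcal W$ such that $\|\nabla(\psi\circ\pi)(z)\|\le C/\ell$. Apply Lemma~\ref{sweep}(i) to $h(p,\ell,y)=\psi(\pi(p+\ell y))$, on the open set where it is $C^1$, and evaluate it at $y=(z-p)/\ell$. This shows that $\psi(q)$ has an integrable derivative. So $q$ is tame.

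If $r=O(t^{-\beta'})$, we are done. Otherwise $S$ carries $z$ and $\ell_0\in\Lc$. Proposition~\ref{window} then gives a window with $\ell\asymp r$. It is strictly smaller than every member of $\mathcal W$, which contradicts maximality.
\end{proof}

\section{A deterministic shadowing result}\label{s5}

\subsection{A useful linear lemma}

Let $p=(p_0,\bar p)$ be a tame path with $p_0\sim t$ and $\bar p$ bounded, and put $H(t)=\nabla^2F(\bar p(t))$. Eigenvalues and eigenvectors can be chosen definably. Hence, for large $t$,
\begin{equation}\label{spec}
H=O\Lambda O^\top,\quad\Lambda=\diag(\lambda_1\le\dots\le\lambda_N),\quad
\int^\infty\|\dot O\|<\infty,\quad t\lambda_i(t)\to a_i\in[-\infty,\infty],
\end{equation}
with $O$ orthogonal. We call the $a_i$ the \emph{rates}. Fix $\theta>0$ different from all of them. Put $\mathcal I=\{i\mid a_i<\theta\}$ and $\|v\|_\theta=\sup_t t^\theta\|v(t)\|$.

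\begin{lemma}\label{green}
Let $T$ be large and $T<T'\le\infty$. The equation $\dot v+\Lambda v=\Lambda m+g$ on $[T,T']$, with $v_i(T')=\zeta_i$ for $i\in\mathcal I$ and $v_i(T)=\zeta_i$ for $i\notin\mathcal I$, has a solution, linear in the data, such that
\[
\|v\|_\theta\le C\Big(\|m\|_\theta+\int_T^{T'}t^\theta\|g\|\,dt+T'^\theta\|\zeta_{\mathcal I}\|+T^\theta\|\zeta_{\mathcal I^c}\|\Big).
\]
The constant $C$ does not depend on $T,T'$. If $T'=\infty$, the condition and the term at $T'$ are omitted.
\end{lemma}

\begin{proof}
The function $u=t^\theta v_i$ solves $\dot u+\mu u=t^\theta(\lambda_im_i+g_i)$, where $\mu=\lambda_i-\theta/t$. For large $t$, $\mu$ has constant sign and $|\lambda_i|\le C|\mu|$. Use variation of constants, forwards from $T$ if $\mu>0$ and backwards from $T'$ if $\mu<0$.
\end{proof}

By the contraction principle, $g$ may also depend on $v$, provided that its Lipschitz constant is integrable in $t$ and $T$ is large. This covers the term $O^\top\dot Ov$ which appears on passing to the frame $O$.

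\subsection{Main result}

\begin{definition}
A bounded measurable path $X$ is a \emph{pseudo-trajectory of order $\kappa'$} if there is a locally absolutely continuous $Y$ such that $\dot Y=-\nabla F(X)$ and $X-Y=O(t^{-\kappa'})$.
\end{definition}

\begin{theorem}[Shadowing]\label{shadow}
Let $X$ be a pseudo-trajectory of order $\kappa'>1$. For each $\theta<\kappa'$, there is a bounded trajectory $x$ such that $X-x=O(t^{-\theta})$.
\end{theorem}

\begin{proof}
Put $M=X-Y$. Suppose that a tame path $p$ satisfies $\|(t,X)-p\|=O(t^{-\beta})$, with $0\le\beta\le1$. This holds for $\beta=0$, with $p=(t,0)$. Pick $\theta_1\in(\frac{1+\kappa'}2,\kappa')$ different from the rates of $p$. Lemma~\ref{green} gives a solution $v=O(t^{-\theta_1})$ of $\dot v+Hv=HM$. Then
\[
\tfrac d{dt}(Y+v)+\nabla F(Y+v)=\nabla F(Y+v)-\nabla F(Y+M)-H(v-M)=O(t^{-\beta-\theta_1}).
\]
Theorem~\ref{nonosc}, applied to $Y+v$, gives a new tame path, with $\beta$ replaced by $\beta+(\kappa'-1)/2$. After finitely many steps we have $\beta>1$.

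We may increase $\theta$ so that it exceeds $1$ and is not a rate of the last path. The path $x=Y+v$ is a trajectory if and only if
\[
\dot v+Hv=HM+g(t,v),\qquad g(t,v)=H(v-M)-\nabla F(Y+v)+\nabla F(Y+M).
\]
Here $g(t,M)=0$. On $\{\|v\|\le t^{-\theta}\}$, the Lipschitz constant of $g(t,\cdot)$ is $O(t^{-\min(\beta,\theta)})$, which is integrable. Lemma~\ref{green} and the contraction principle give a solution with $\|v\|_\theta\le1$ on some half-line.
\end{proof}

\begin{corollary}\label{pairs}
Let $X,X'$ be pseudo-trajectories of order $\kappa'>1$, and let $\theta<\kappa'$ be rational. Then $t^\theta\|X-X'\|$ has a limit in $[0,\infty]$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{shadow} and \ref{nonosc} to the function $F(w)+F(w')$. The path $(t,X,X')$ is within $o(t^{-\theta})$ of a tame path, along which definable functions have limits.
\end{proof}

\section{Application to the SGD scheme}\label{s6}

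We work under Assumption~\ref{A1}, and put $\mathbf X(t)=\w_k$ on $[t_k,t_{k+1})$.

\begin{lemma}\label{pseudo}
On the event that $(\w_k)$ is bounded, $\mathbf X$ is a.s.\ a pseudo-trajectory of every order $\kappa'<\kappa$.
\end{lemma}

\begin{proof}
By \eqref{kappa}, $\sum\alpha_k^2t_k^{2\kappa'}<\infty$. So $\sum\alpha_kt_k^{\kappa'}\xx_k$ converges a.s.\ on this event, and Abel summation gives $\sum_{j\ge k}\alpha_j\xx_j=o(t_k^{-\kappa'})$. On $[t_k,t_{k+1})$, take $Y(t)=\w_k-(t-t_k)\nabla F(\w_k)-\sum_{j\ge k}\alpha_j\xx_j$.
\end{proof}

Bounded runs therefore have shadows. To find out which shadows occur, we compare the probability and the volume of a tube around a fixed trajectory, in the spirit of the volume lemma of Bowen and Ruelle \cite{BR}.

\subsection{Probability and volume of a tube}

Fix a rational $\theta$ such that
\begin{equation}\label{theta}
0<(N+2)(\kappa-\theta)<\kappa-1 .
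\end{equation}
In particular $\theta>1$ and $2\theta-\kappa>1$. Put
\[
\rho_k=t_k^{-\theta},\qquad\sigma_k=t_k^{-\kappa},\qquad
d_{m,n}(X,X')=\sup_{t_m\le t\le t_n}t^\theta\|X(t)-X'(t)\| .
\]
For a bounded trajectory $x$, define
\begin{align*}
P_{m,n}(x,R)&=\PP\big(d_{m,n}(\mathbf X,x)\le R\big),\\
V_{m,n}(x,R)&=\Leb\{x'(t_m)\mid x'\text{ is a trajectory and }d_{m,n}(x',x)\le R\}.
\end{align*}
By Theorem~\ref{nonosc}, $(t,x(t))$ is within $O(t^{-2})$ of a tame path. So $\nabla^2F(x(t))$ has the form \eqref{spec} up to an integrable error, and we may speak of the rates of $x$. Put
\[
\varphi_i(t)=\exp\int^t\lambda_i,\qquad J_n=\prod_{i\in\mathcal I}\rho_n\varphi_i(t_n).
\]

\begin{proposition}\label{tube}
Suppose that $\theta$ is not a rate of $x$. Let $m$ be large enough and $R\in\{1,3\}$. As $n\to\infty$, the following hold.
\begin{enumerate}
\item $V_{m,n}(x,R)\asymp J_n$.
\item If $a_1>-\infty$, then $P_{m,n}(x,R)=O(J_n)$. Under Assumption~\ref{A2}, $P_{m,n}(x,R)\asymp J_n$.
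\item If $a_1=-\infty$, then $V_{m,n}(x,R)$ and $P_{m,n}(x,R)$ are $O(t_n^{-M})$ for every $M$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In the tube, $v=O^\top(x'-x)$ solves $\dot v+\Lambda v=g(t,v)$, where $g(t,0)=0$ and $\|D_vg\|$ has an integrable bound. Consider the map $v(t_m)\mapsto\zeta=(v_{\mathcal I}(t_n),v_{\mathcal I^c}(t_m))$. By Lemma~\ref{green} and the contraction principle, it is injective on the tube. For the same reason, its image lies between two sets of the form $\{\|\zeta_{\mathcal I}\|\le c\rho_n,\ \|\zeta_{\mathcal I^c}\|\le c\rho_m\}$, with constants independent of $n$.

Its Jacobian is the $\mathcal I\times\mathcal I$ minor of the fundamental matrix of $-\Lambda+D_vg$. On the exterior power of order $|\mathcal I|$, the matrix $-\Lambda$ acts diagonally, with largest entry $-\sum_{\mathcal I}\lambda_i$. By Duhamel's formula, for large $m$, the minor is within a factor $2$ of $\prod_{\mathcal I}\varphi_i(t_m)/\varphi_i(t_n)$. A change of variables proves (i).

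\smallskip
(ii) \emph{Linearization.} We use Levinson's theorem \cite[Theorem 1.3.1]{East}: if $\Lambda$ is real diagonal with ordered entries and $B$ is integrable, then $\dot u=(\Lambda+B)u$ has a fundamental matrix $(I+o(1))\exp\int^t\Lambda$. It provides a solution of $\dot L=L\nabla^2F(x(t))$ whose rows are $L_i=\varphi_i\,(e_i+o(1))$, where $(e_i)$ is an orthonormal basis.

Put $\vv_k=\w_k-x(t_k)$ and $\yy_k=L(t_k)\vv_k$. When $\|\vv_k\|\le3\rho_k$, Taylor's formula and $\alpha_k=O(\rho_k^2)$ give
\begin{equation}\label{rec}
\yy^i_{k+1}=\yy^i_k-\alpha_kL_i(t_{k+1})\xx_k+O\big(\alpha_k\rho_k^2\varphi_i(t_k)\big),
\end{equation}
with an $\Fc_k$-measurable remainder. Also $\Sigma(\w_k)=\Sigma(x(t_k))+O(\rho_k)$. These matrices are uniformly positive definite for large $k$, because $x$ converges to a critical point.

\emph{A nearly harmonic function.} Let
\[
Q_k=\sum_{j\ge k}\alpha_j^2L_{\mathcal I}(t_{j+1})\Sigma(x(t_j))L_{\mathcal I}(t_{j+1})^\top,\qquad
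\Theta_k=\sigma_k\diag(\varphi_i(t_k))_{i\in\mathcal I}.
\]
Since $-\infty<a_i<\kappa$ for $i\in\mathcal I$, we have $Q_k\asymp\Theta_k^2$ as quadratic forms. For a constant $c_0$, let $\Zc=\{\zeta\in\R^{\mathcal I}\mid|\zeta_i|\le c_0\rho_n\varphi_i(t_n)\}$, whose volume is a constant times $J_n$. Let $u_k(y)$ be the mass of $\Zc$ under the Gaussian law with mean $y_{\mathcal I}$ and covariance $Q_k$. If $\mathcal I$ is empty, take $u_k=1$.

In the variable $\Theta_k^{-1}y_{\mathcal I}$, the derivatives of $u_{k+1}$ up to order three are $O(J_n/\det\Theta_k)$. Moreover $u_k$ is the average of $u_{k+1}$ over a Gaussian increment of covariance $Q_k-Q_{k+1}$. We compare this increment with \eqref{rec}, as in Lindeberg's method. When $\|\vv_k\|\le3\rho_k$, this gives
\begin{equation}\label{lind}
\big|\E[u_{k+1}(\yy_{k+1})|\Fc_k]-u_k(\yy_k)\big|
\le\frac{CJ_n}{\det\Theta_k}\Big(\frac{\alpha_k\rho_k^2}{\sigma_k}+\frac{\alpha_k^2\rho_k}{\sigma_k^2}+\frac{\alpha_k^3}{\sigma_k^3}\Big)
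\le\frac{J_n}{J_k}\,\delta_k ,
\end{equation}
where $\delta_k=C\alpha_kt_k^{\kappa-2\theta+N(\kappa-\theta)}$. By \eqref{theta}, $\sum\delta_k<\infty$.

\emph{Upper bound.} Work conditionally on $\Fc_m$. Let $\Omega_k$ be the event that $\|\vv_j\|\le3\rho_j$ for $m\le j\le k$. Take $c_0=6$. Then $u_n(\yy_n)\ge1/2$ on $\Omega_n$, since $\sigma_n=o(\rho_n)$. Summing \eqref{lind} gives
\[
\frac{\PP(\Omega_n)}{J_n}\le\frac C{\det\Theta_m}+2\sum_{k=m}^{n-1}\delta_k\frac{\PP(\Omega_k)}{J_k}.
\]
By Gronwall's lemma,
\begin{equation}\label{up}
\PP(\Omega_n)\le CJ_n/\det\Theta_m ,
\end{equation}
with $C$ independent of $n$ and of large $m$.

\emph{Lower bound.} By Assumption~\ref{A2}, the event $\|\vv_m\|\le\sigma_m$ has positive probability. Work on it, conditionally on $\Fc_m$. Define $\Omega'_k$ like $\Omega_k$, with $1/2$ in place of $3$. For large $m$, $\Omega'_n$ implies $d_{m,n}(\mathbf X,x)\le1$. Take $c_0=1/(8\sqrt N)$. For large $n$ we have $u_m(\yy_m)\ge cJ_n/\det\Theta_m$. By \eqref{lind} and \eqref{up},
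\begin{equation}\label{low}
\PP(\Omega_n')\ge\E\big[u_n(\yy_n)1_{\Omega'_n}\big]
\ge\frac{J_n}{\det\Theta_m}\Big(c-C\sum_{k\ge m}\delta_k\Big)-\sum_{k=m+1}^n\E\big[u_k(\yy_k)1_{\Omega'_{k-1}\setminus\Omega'_k}\big].
\end{equation}
On $\Omega'_{k-1}\setminus\Omega'_k$, some $i$ satisfies $|\yy_k^i|\ge2c_0\rho_k\varphi_i(t_k)$. There are two cases.
\begin{itemize}
\item If $i\in\mathcal I$, then $t^{-\theta}\varphi_i$ decreases. The Gaussian tail gives
\[
u_k(\yy_k)\le CJ_n\exp(-c\rho_k^2/\sigma_k^2)/\det\Theta_k .
\]
\item If $i\notin\mathcal I$, then $t^{-\theta-\eta}\varphi_i$ increases for some $\eta\in(0,\kappa-\theta)$. In \eqref{rec}, the initial value and the accumulated remainders are then $o(\rho_k\varphi_i(t_k))$, uniformly as $m\to\infty$. By Burkholder's inequality, the stopped martingale part is $O(t_k^{-\eta}\rho_k\varphi_i(t_k))$ in every $L^p$. So this case has probability $O(t_k^{-M})$ for every $M$.
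\end{itemize}
We always have $u_k\le CJ_n/\det\Theta_k$, and $\det\Theta_k$ tends to $0$ at most polynomially (or equals $1$). The last sum in \eqref{low} is therefore $o(1)J_n/\det\Theta_m$ as $m\to\infty$. This proves (ii).

\smallskip
(iii) The claim on $V_{m,n}$ follows from (i). For $P_{m,n}$, fix $\eta>0$. Given a large $k$, let $k'$ be the first index with $t_{k'}\ge t_k^{1+\eta}$. The relation \eqref{rec} still holds. Put
\[
\mathbf M=\sum_{j=k}^{k'-1}\alpha_jL_1(t_{j+1})\xx_j,\qquad
S^2=\sum_{j=k}^{k'-1}\alpha_j^2L_1(t_{j+1})\Sigma(x(t_j))L_1(t_{j+1})^\top .
\]
After an exit from the tube, we replace $\xx_j$ in $\mathbf M$ by independent Gaussian vectors of covariance $\Sigma(x(t_j))$. We have $S^2\asymp\sum\alpha_j^2\varphi_1(t_j)^2\ge c\alpha_k\varphi_1(t_k)^2$, because $\lambda_1$ is bounded.

Suppose that the run stays in the tube from $k$ to $k'$. Since $a_1=-\infty$, the ratio $\varphi_1(t_{k'})/\varphi_1(t_k)$ is smaller than every power of $t_k$, so $|\yy^1_{k'}|\le S/t_k$. By the Cauchy--Schwarz inequality, the remainders in \eqref{rec} add up to at most $CS(\sum_{j\ge k}\rho_j^4)^{1/2}\le CSt_k^{1+\kappa-2\theta}$. Hence $|\mathbf M-\yy_k^1|\le CSt_k^{-c}$.

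The Heyde--Brown inequality \cite{HB} bounds the Kolmogorov distance between a martingale sum $\sum\Delta_j$ of unit variance and the standard normal law by
\[
C\Big(\sum\E\Delta_j^4+\E\Big|\sum\E[\Delta_j^2|\Fc_j]-1\Big|^2\Big)^{1/5}.
\]
For $\mathbf M$ normalized, and conditionally on $\Fc_k$, the two terms are $O(\alpha_k)$ and $O(\rho_k^2)$. So for large $k$, the conditional probability of staying in the tube from $k$ to $k'$ is at most $t_k^{-c}$, with $c$ independent of $\eta$. The number of disjoint intervals of this form in $[\sqrt{t_n},t_n]$ tends to infinity as $\eta\to0$. This proves (iii).
\end{proof}

\subsection{Infinitely unstable trajectories are negligible}

\begin{lemma}\label{null}
Let $\mu$ be either the law of $\mathbf X$ restricted to bounded runs, or Lebesgue measure on the initial points of the trajectories that stay in a given ball. Let $\Nc$ be the set of paths $X$ such that
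\[
\mu\{X'\mid d_{m,n}(X,X')\le1\}=O(t_n^{-M})\quad\text{for all }m\text{ and }M .
\]
Then $\mu(\Nc)=0$.
\end{lemma}

\begin{proof}
Suppose not, and fix $\kappa'\in(\theta,\kappa)$. Some $\Nc_1\subset\Nc$ of positive measure consists of pseudo-trajectories of order $\kappa'$ with uniform constants, all in one ball. For each $n$, divide this ball into $O(t_n^{N\kappa'})$ cells of diameter at most $t_n^{-\kappa'}$.

We claim the following for each $\Nc'\subset\Nc_1$ of positive measure and each $m$. There are $n$ with $t_n\ge2t_m$ and a cell $Q$ such that $\Nc'\cap\{X(t_n)\in Q\}$ has positive measure and contains two paths with $d_{m,n}(X,X')>1$.

Indeed, otherwise each such set of positive measure lies in the unit $d_{m,n}$-ball around any of its members. The paths of $\Nc'$ whose unit ball has measure at most $t_n^{-N\kappa'-1}$ would then have total measure $O(1/t_n)$. But this measure tends to $\mu(\Nc')$, by the definition of $\Nc$. The claim follows.

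Iterating it on nested sets gives times $T_j$, with $T_{j+1}\ge2T_j$, and pairs $(X_j,X'_j)$ such that:
\begin{itemize}
\item $t^\theta\|X_j-X'_j\|>1$ at some time in $[T_j,T_{j+1}]$;
\item $X_j$, $X'_j$, $X_{j+1}$ and $X'_{j+1}$ are in the same cell at time $T_{j+1}$.
\end{itemize}
Let $\hat X=X_j$ and $\hat X'=X'_j$ on $[T_j,T_{j+1})$. The associated paths $Y$ jump by $O(T_j^{-\kappa'})$ at $T_j$. Adding to each the sum of its future jumps shows that $\hat X$ and $\hat X'$ are pseudo-trajectories of order $\kappa'$. Yet $t^\theta\|\hat X-\hat X'\|$ has lower limit $0$ and upper limit at least $1$. This contradicts Corollary~\ref{pairs}.
\end{proof}

\subsection{Main result}

\begin{definition}
Let $\Ec$ be a Borel set of points whose forward trajectories are bounded. We call $\Ec$ \emph{asymptotic} if, whenever two bounded trajectories satisfy $x-x'=o(1/t)$ and $x$ meets $\Ec$, the trajectory $x'$ lies in $\Ec$. We say that SGD \emph{follows} $\Ec$ if $\w_k-x(t_k)=o(1/t_k)$ for some trajectory $x$ in $\Ec$.
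\end{definition}

\begin{theorem}\label{main}
Suppose that Assumption~\ref{A1} holds, and let $\Ec$ be an asymptotic set.
\begin{enumerate}
\item Almost surely on the event that $(\w_k)$ is bounded, for each $\theta<\kappa$ there is a bounded trajectory $x$ such that $\w_k-x(t_k)=O(t_k^{-\theta})$.
\item If $\Leb(\Ec)=0$, then SGD follows $\Ec$ with probability zero.
\item If $\Leb(\Ec)>0$ and Assumption~\ref{A2} holds, then SGD follows $\Ec$ with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This follows from Lemma~\ref{pseudo} and Theorem~\ref{shadow}.

For the rest, fix $N+1$ rational values of $\theta$ satisfying \eqref{theta}. For each trajectory, one of them is not a rate. By a shadow of a bounded run we mean a trajectory given by (i), for an exponent larger than all these values. For large $m$, the unit ball around the run is contained in the tube of radius $3$ around its shadow. So Proposition~\ref{tube}(iii) and Lemma~\ref{null} show that a.s.\ the shadow has $a_1>-\infty$.

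The Jacobian of the flow at a fixed time is bounded below on the trajectories that stay in a given ball. The same two results thus show that $a_1>-\infty$ for Lebesgue almost every initial point with a bounded trajectory.

\smallskip
(ii) For $\theta$ as above and integers $m,K$, let $\mathcal G$ be the set of trajectories in $\Ec$, defined on $[t_m,\infty)$, such that
\begin{equation}\label{PV}
P_{m,n}(x,3)\le KV_{m,n}(x,1)
\end{equation}
for all large $n$. If SGD follows $\Ec$, its shadow lies in $\Ec$. By Proposition~\ref{tube}, there are then a.s.\ $\theta,m,K$ and $x\in\mathcal G$ with $d_{m,\infty}(\mathbf X,x)\le1$. It suffices to show that this event is negligible for fixed $\theta,m,K$.

Let $\mathcal O$ be an open set containing $\Ec$. For $x\in\mathcal G$, the sets whose volumes are $V_{m,n}(x,1)$ are compact and decrease with $n$. Their intersection lies in $\Ec$, because $\theta>1$. So they lie in $\mathcal O$ for large $n$. Let $\mathcal G_n$ be the set of $x\in\mathcal G$ for which this inclusion and \eqref{PV} hold from $n$ on.

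Take a maximal family $(x_j)$ in $\mathcal G_n$ whose mutual $d_{m,n}$-distances exceed $2$. The tubes of radius $1$ around the $x_j$ are disjoint and have positive volume, so the family is countable. By maximality,
\[
\PP^*\big(\exists x\in\mathcal G_n:\ d_{m,\infty}(\mathbf X,x)\le1\big)
\le\sum_jP_{m,n}(x_j,3)\le K\sum_jV_{m,n}(x_j,1)\le K\Leb(\mathcal O),
\]
where $\PP^*$ is outer probability. It is continuous along increasing unions, and $\mathcal G_n$ increases to $\mathcal G$. Since $\Leb(\mathcal O)$ can be arbitrarily small, (ii) follows.

\smallskip
(iii) By Proposition~\ref{tube} and inner regularity, there are $\theta,m,K,n_0$ and a compact set $\Ec_0\subset\Ec$ of positive measure with the following property: every trajectory with $x(t_m)\in\Ec_0$ satisfies $V_{m,n}(x,3)\le KP_{m,n}(x,1)$ for all $n\ge n_0$. Take a maximal family $(x_j)$ among these trajectories, as in (ii). Then
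\begin{align*}
\Leb(\Ec_0)&\le\sum_jV_{m,n}(x_j,3)\le K\sum_jP_{m,n}(x_j,1)\\
&\le K\,\PP\big(\exists x:\ x(t_m)\in\Ec_0,\ d_{m,n}(\mathbf X,x)\le1\big).
\end{align*}
The last events decrease with $n$. By compactness of $\Ec_0$, on their intersection one trajectory $x$ serves for all $n$, so SGD follows $\Ec$. This intersection has probability at least $\Leb(\Ec_0)/K$.
\end{proof}

\begin{corollary}\label{limits}
Under Assumptions~\ref{A1} and \ref{A2}, the equivalence \eqref{equiv} holds for every Borel set $A$. The implication from left to right needs only Assumption~\ref{A1}. If, under both assumptions, $F$ is coercive and $(\w_k)$ is a.s.\ bounded, then:
\begin{enumerate}
\item SGD converges a.s.\ to a global (respectively local) minimizer if and only if the flow does so from almost every initial point;
\item $\mathrm F_\infty=\lim F(\w_k)$ is deterministic if and only if the limit value of the flow is the same for almost all initial points.
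\end{enumerate}
\end{corollary}

\begin{proof}
The basin of $A$ is an asymptotic set. By Theorem~\ref{main}(i), SGD a.s.\ follows it exactly when $(\w_k)$ converges to a point of $A$. This gives \eqref{equiv}. Bounded trajectories converge \cite{Loj}, hence so do almost all bounded runs. For (i) and (ii), take for $A$ the complement of the set of minimizers, or of a level set of $F$.
\end{proof}

\subsection{Sharpness of the exponent}

The threshold for the following example was found by Karatapanis \cite{Kar}. We include a short proof, which covers the endpoint.

\begin{proposition}
Let $F(w)=w^3/3$ on $\R$, let the $\xx_k$ be independent standard Gaussian variables, and let $\alpha_k\asymp k^{-\gamma}$ with $1/2<\gamma\le3/4$. Then $\PP(\w_k\to0)=0$, although the basin of $0$ under the flow is $[0,\infty)$.
\end{proposition}

\begin{proof}
Fix $n$, and put $\mathbf M_k=\sum_{j=n}^{k-1}\alpha_j\xx_j$ and $\mathbf u_k=\w_k+\mathbf M_k$. Then $\mathbf u_{k+1}=\mathbf u_k-\alpha_k\w_k^2$. Let $\sigma=Cn^{1/2-\gamma}$ with $C$ large. Since $\gamma\le3/4$, we have $\sigma(t_{2n}-t_n)\ge2$. The event
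\[
\Big\{\max_{n\le k\le2n}|\mathbf M_k|\le\sigma,\quad\mathbf M_\infty-\mathbf M_{2n}\ge4\sigma\Big\}
\]
is independent of the past at time $n$. By Kolmogorov's inequality and independence, its probability is at least some $c>0$ that does not depend on $n$.

On this event, suppose that $\mathbf u_{2n}>2\sigma$. Then $\w_k\ge\mathbf u_k/2$ for $n\le k\le2n$, so $1/\mathbf u_{k+1}\ge1/\mathbf u_k+\alpha_k/4$. Summing gives $\mathbf u_{2n}\le2\sigma$, a contradiction. Hence $\mathbf u_{2n}\le2\sigma$, and $\limsup\w_k\le2\sigma-3\sigma<0$.

The conditional probability of $\{\w_k\to0\}$ given the past is thus at most $1-c$ for every $n$. L\'evy's zero-one law concludes the proof.
\end{proof}

\section{Discussion and conclusion}\label{s7}

For analytic objectives and $3/4<\gamma<1$, non-degenerate noise neither creates nor removes traps. Whether SGD avoids a degenerate saddle point is a question about the gradient flow alone. The answer does not depend on $\gamma$ in this range, nor on the law of the noise. The threshold has a simple meaning. At time $t$, the linearization along a trajectory is accurate on a ball of radius about $1/t$, and the noise still to come has size $t^{-\kappa}$. That noise fits well inside the ball exactly when $\gamma>3/4$.

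Several cases are not covered. Our example shows that the implication from right to left in \eqref{equiv} fails for $\gamma\le3/4$, but it does not determine the threshold for the other implication alone. We have not treated $\gamma=1$, degenerate noise, or the history-dependent preconditioners allowed in \cite{FRC}, for which there is no fixed flow to compare with. Finally, Section~\ref{s4} uses the subanalytic structure of $F$ and not just one K\L{} inequality, so the proof does not extend to arbitrary smooth K\L{} functions.

\end{document}
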